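# Eigenvalue bounds with optimal delay for GMRES after a random small rank perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Let $A\in\mathbb C^{n\times n}$ be invertible and let $B=A(I+\varepsilon G)$, where $0<\varepsilon\le 1/2$ and $G$ is a normalized product of complex Gaussian matrices, of rank $k$. We prove that, with probability at least $1-2\delta-2e^{-n}$,*

$$\min_{p\in\mathcal P_{j+\lfloor j/k\rfloor}(0)}\|p(B)\|\le K\Big(\min_{p\in\mathcal P_j(0)}\max_{\lambda\in\Lambda(B)}|p(\lambda)|\Big)^{1+1/k}\qquad\text{for all } j,$$

*with $K$ bounded by a polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $\log\kappa(A)$. No eigenvector condition number appears, and $B$ may be defective. For a random right-hand side the spectrum also gives a lower bound. Hence, for tolerances below an explicit threshold, the eigenvalues of $B$ determine the number of GMRES steps for $B$ to within a factor $1+1/k$. No rule for choosing a perturbation of rank $k$ attains a smaller factor for all $A$. We prove corresponding bounds for small additive perturbations and for the ideal Arnoldi problem.*

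**AMS subject classifications:** 65F10, 15B52.

**Keywords:** GMRES, error bounds, small rank perturbation, pole assignment, nonnormality.

## 1 Introduction

Consider a linear system

$$Ax=b\tag{1}$$

with $A\in\mathbb C^{n\times n}$ invertible and $\|b\|=1$, solved by GMRES in exact arithmetic from the initial guess zero. Write $\mathcal P_j(0)$ for the polynomials of degree at most $j$ with $p(0)=1$, and $\Lambda(A)$ for the spectrum. The residual norm, the ideal GMRES bound of Greenbaum and Trefethen [10], and the value predicted by the eigenvalues are

$$r_j(A,b)=\min_{p\in\mathcal P_j(0)}\|p(A)b\|,\qquad \psi_j(A)=\min_{p\in\mathcal P_j(0)}\|p(A)\|,\qquad E_j(A)=\min_{p\in\mathcal P_j(0)}\max_{\lambda\in\Lambda(A)}|p(\lambda)|.$$

Both $r_j$ and $E_j$ are at most $\psi_j$. When $A$ has an invertible eigenvector matrix $X$, the estimate of Saad and Schultz [16] reads

$$\psi_j(A)\le\kappa(X)E_j(A),\qquad \kappa(X)=\|X\|\|X^{-1}\|.\tag{2}$$

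The factor $\kappa(X)$ cannot simply be dropped. Greenbaum, Pták and Strakoš [9] showed that any nonincreasing convergence curve can occur with any nonzero eigenvalues.

In [13] Huhtanen proposed that eigenvalues govern convergence nevertheless, provided they are the eigenvalues of a suitable small rank perturbation of $A$. He applied (2) to feedback matrices such as $A(I+bv^*)$, and was led to the pole assignment problem of making $\kappa(X)$ small. In his experiments random $b$ and $v$ did well.

Without a restriction on the rank, $\kappa(X)$ can always be controlled. Banks, Kulkarni, Mukherjee and Srivastava [4] proved that a dense Gaussian perturbation of relative size $\varepsilon$ makes it polynomial in $n/\varepsilon$. See also [18] by Shah, Srivastava and Zeng for sparse perturbations and [6] by Colbrook for deterministic ones. For bounded rank this approach fails. As Banks, Garza-Vargas, Kulkarni and Srivastava point out in [3, Appendix A], some matrices remain defective under every perturbation of rank $k$, and their pseudospectra do not shrink. The related results for small rank concern other questions, such as the least singular value in [17] by Shah and Silwal, or GMRES for perturbations of the identity in [5] by Carr, de Sturler and Embree.

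We show that a random perturbation of small rank makes the eigenvalues descriptive even when it does not repair the eigenvectors. Let $1\le k\le n$, let $U,V\in\mathbb C^{n\times k}$ have independent standard complex Gaussian entries, and put $G=UV^*/(16n)$. Consider

$$B=A(I+\varepsilon G),\quad 0<\varepsilon\le\tfrac12,\qquad\text{or}\qquad B=A+\varepsilon\|A\|G,\quad 0<\varepsilon\le\tfrac1{2\kappa(A)}.\tag{3}$$

The first choice is a right preconditioning of (1). It uses no information about $A$ and costs $O(nk)$ operations per step. For $k=1$ it is, apart from scaling, the random feedback tried in [13, Example 6]. Theorem 6 states that, with probability at least $1-2\delta-2e^{-n}$,

$$\psi_{j+\lfloor j/k\rfloor}(B)\le K\,E_j(B)^{1+1/k}\qquad\text{for all } j\ge0.\tag{4}$$

The constant $K$ is explicit and is bounded, uniformly in $k$, by a polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $\log\kappa(A)$. For rank one, (4) says $\psi_{2j}(B)\le KE_j(B)^2$. For $k=n$ it gives $\psi_j(B)\le KE_j(B)$, the kind of bound that follows from (2) and [4]. We know of no earlier bound of this type for general $A$ and bounded $k$.

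Combined with a simple lower bound, (4) shows that at small tolerances three iteration counts for $B$ agree to within a factor $1+1/k$. They are the count predicted by the eigenvalues, that of GMRES with a random right-hand side, and that of ideal GMRES; see Corollary 7. For general matrices even the worst-case and ideal residuals can differ by an arbitrary factor, as shown by Toh [19]. All our bounds describe the iteration with $B$. We do not claim that it is as fast as the iteration with $A$.

Section 2 contains the proof of (4) and its consequences. In Section 3 we show that no method of assigning poles by a perturbation of rank $k$ improves on the factor $1+1/k$.

## 2 Error bounds for GMRES after a random perturbation

To treat both cases of (3) together, fix an invertible matrix $D$ and let

$$B=A(I+\varepsilon DG).$$

The cases in (3) are $D=I$ and $D=\|A\|A^{-1}$. Throughout,

$$\sigma=\frac{\varepsilon}{16n},\qquad\theta=\frac k{k+1},\qquad M(z)=D^{-1}(I-zA^{-1}),\qquad\widetilde M(z)=M(z)+\sigma UV^*.$$

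Thus $B-zI=AD\widetilde M(z)$. For $z\notin\Lambda(A)$ define

$$f(z)=\frac{\det\widetilde M(z)}{\det M(z)}=\det\big(I_k+\sigma V^*M(z)^{-1}U\big),\qquad\Phi(z)=\frac{\operatorname{adj}\widetilde M(z)}{\det M(z)},$$

so that $\Phi=f\widetilde M^{-1}$ wherever the inverse exists.

Let $\chi$ be a fixed nonzero multiple of the characteristic polynomial of $A$. Then $\chi f$ is the same multiple of the characteristic polynomial of $B$, and $\chi\Phi$ is a matrix polynomial of degree less than $n$. We write $\|\cdot\|_{\mathcal F}$ for the Frobenius norm and $d^2z$ for area measure.

The proof is by duality. A lower bound for $\psi_m(B)$ is certified by a rational function $h$ that vanishes to high order at infinity. A lower bound for $E_j(B)$ is certified by a function of the same kind whose poles are simple and have moderate residues. We shall obtain the second function as a rational substitute for the multivalued root $(h^k/f)^{1/(k+1)}$. Lemmas 1–4 control its residues, and Proposition 5 constructs it.

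For $z\notin\Lambda(A)$, let $t_1,\dots,t_n$ be the squared singular values of $\sigma M(z)^{-1}$. Let $e_l$ be their $l$th elementary symmetric function, with $e_l=0$ for $l>n$.

**Lemma 1** *For $z\notin\Lambda(A)$,*

$$w(z):=\sigma^2\,\mathbb E\|\Phi(z)\|_{\mathcal F}^2=\sum_{l=1}^{k+1}\binom k{l-1}(l!)^2e_l.\tag{5}$$

*Proof.* Write $f_k=f(z)=\det(I_n+\sigma M(z)^{-1}UV^*)$ to show the number of columns. By unitary invariance, the distribution of $f_k$ is unchanged if $\sigma M(z)^{-1}$ is replaced by $\operatorname{diag}(\sqrt{t_i})$. Expansion in principal minors and the Cauchy–Binet formula then give

$$f_k=\sum_{|S|=|T|}\Big(\prod_{i\in S}\sqrt{t_i}\Big)\det U_{S,T}\,\overline{\det V_{S,T}},$$

where $S\subset\{1,\dots,n\}$ and $T\subset\{1,\dots,k\}$. Distinct minors of a Gaussian matrix are orthogonal in $L^2$, and a minor of order $l$ has second moment $l!$. Hence

$$\mathbb E|f_k|^2=\sum_l\binom kl(l!)^2e_l.$$

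Appending independent Gaussian columns $u,v$ to $U,V$ gives $f_{k+1}=f_k+\sigma v^*\Phi(z)u$. Therefore $w(z)=\mathbb E|f_{k+1}|^2-\mathbb E|f_k|^2$, which is (5). $\square$

Next, with $u\in\mathbb C^n$ a standard complex Gaussian vector, set

$$\rho(z)=\frac1{\pi(k-1)!}\,\mathbb E\big[Y^{-k}e^{-1/Y}\big],\qquad Y=\|\sigma M(z)^{-1}u\|^2.$$

This function plays the role of the density of $f(z)$ at zero. The exponent $\theta$ enters through the following inequality, which is uniform in $A$ and $z$.

**Lemma 2** *For $z\notin\Lambda(A)$ we have $\rho(z)\,w(z)^\theta\le4k^5$.*

*Proof.* Fix $1\le l\le\min(k+1,n)$ and put $\alpha=\theta l$ and $d=k+1-l$. Then $k-\alpha=\theta d$. For $x>0$ we have $x^{\theta d}e^{-x}\le(x^de^{-x})^\theta\le(d!)^\theta$, so

$$Y^{-k}e^{-1/Y}\le(d!)^\theta\,Y^{-\alpha}.$$

For $y>0$ we have $\mathbb Ee^{-yY}=\prod_i(1+yt_i)^{-1}\le(1+e_ly^l)^{-1}$. Using $\sin\pi\theta\ge2/(k+1)$, we obtain

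$$\mathbb EY^{-\alpha}\le\frac1{\Gamma(\alpha)}\int_0^\infty\frac{y^{\alpha-1}\,dy}{1+e_ly^l}=\frac{\pi\,e_l^{-\theta}}{l\,\Gamma(\alpha)\sin\pi\theta}\le\frac{\pi k\,e_l^{-\theta}}{2\,\Gamma(\alpha+1)}.$$

Since $l-1\le\alpha\le l$ and $\Gamma$ increases on $[2,\infty)$,

$$\Gamma(\alpha+1)=\frac{\Gamma(\alpha+2)}{\alpha+1}\ge\frac{l!}{l+1}.$$

The $l$th term of (5) is $w_l=k!\,l\,l!\,e_l/d!$. Consequently

$$\rho\,w_l^\theta\le\frac{k\,(k!\,l\,l!)^\theta}{2\,(k-1)!\,\Gamma(\alpha+1)}\le\frac{k^2\,l(l+1)}2.$$

Finally, $w^\theta\le\sum_lw_l^\theta$, and $\sum_{l=1}^{k+1}l(l+1)/2=(k+1)(k+2)(k+3)/6\le4k^3$. $\square$

The next lemma is a Kac–Rice inequality; see the book [2] by Azaïs and Wschebor for the general method. Related integral formulas for eigenvalue conditioning under dense Gaussian perturbations are used in [1] and [4].

**Lemma 3** *Suppose $A$ has simple eigenvalues. Almost surely the eigenvalues $\lambda_1,\dots,\lambda_n$ of $B$ are simple and lie outside $\Lambda(A)$. If $\Omega\subset\mathbb C\setminus\Lambda(A)$ is open and $g\ge0$ is continuous on $\Omega$, then*

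$$\mathbb E\sum_{\lambda_i\in\Omega}\frac{g(\lambda_i)}{|f'(\lambda_i)|^2}\le\int_\Omega g\rho\,d^2z.$$

*Proof.* The discriminant of the characteristic polynomial of $B$ is a polynomial in the entries of $U$ and $\overline V$, and it is nonzero at $U=0$. For $z_0\in\Lambda(A)$ the matrix $M(z_0)$ has rank $n-1$, so $\det\widetilde M(z_0)$ is also a nonzero polynomial in these entries. This proves the first claim.

Let $Z(z)=I_k+\sigma V^*M(z)^{-1}U$, with columns $Z_1,\dots,Z_k$. Each $\lambda_i$ is a simple zero of $f=\det Z$, so the kernel of $Z(\lambda_i)$ is a line. Replacing $(U,V)$ by $(UQ,VQ)$, with $Q$ an independent Haar unitary matrix, preserves $B$ and the distribution of $(U,V)$, and turns $Z$ into $Q^*ZQ$. Hence almost surely each of these lines contains a vector $(1,\xi_i)$ with $\xi_i\in\mathbb C^{k-1}$.

Consider the holomorphic map

$$H(z,\xi)=Z(z)x,\qquad x=(1,\xi),$$

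from $\Omega\times\mathbb C^{k-1}$ to $\mathbb C^k$. Its complex Jacobian determinant is $\det[Z'x,Z_2,\dots,Z_k]$. At $(\lambda_i,\xi_i)$ this equals $f'(\lambda_i)$, as one sees by differentiating $f=\det[Zx,Z_2,\dots,Z_k]$ in $z$ at a point where the first column vanishes.

Let $\gamma\ge0$ be continuous with compact support in $\Omega\times\mathbb C^{k-1}$. A change of variables near each zero of $H$ gives

$$\sum_{\lambda_i\in\Omega}\frac{\gamma(\lambda_i,\xi_i)}{|f'(\lambda_i)|^2}\le\liminf_{s\to0}\frac{k!}{\pi^ks^{2k}}\int\gamma\,\mathbf 1_{\{\|H\|<s\}}.\tag{6}$$

Condition on $U$, which almost surely has rank $k$. Then $H(z,\xi)=x+V^*y$ with $y=\sigma M(z)^{-1}Ux\ne0$. This is a Gaussian vector with mean $x$ and covariance $\|y\|^2I_k$, and its density is jointly continuous in its argument and in $(z,\xi)$. By Fatou's lemma, the conditional expectation of the left side of (6) is at most

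$$\int\gamma\,\pi^{-k}\|y\|^{-2k}\exp\big(-\|x\|^2/\|y\|^2\big).$$

For fixed $(z,\xi)$, the variable $\|y\|^2$ is distributed as $\|x\|^2Y$. Average over $U$, let $\gamma(z,\xi)$ increase to $g(z)$, and use

$$\int_{\mathbb C^{k-1}}(1+\|\xi\|^2)^{-k}=\frac{\pi^{k-1}}{(k-1)!}.$$

This gives the assertion. For $k=1$ the variable $\xi$ is absent. $\square$

The polynomial to which we apply these estimates will depend on $U$ and $V$. We therefore need a statement that holds for all polynomials simultaneously.

**Lemma 4** *Suppose $A$ has simple eigenvalues. Let $\Omega\subset\mathbb C$ be bounded and open, let $g\ge0$ be bounded and continuous on $\Omega$, and let $0<\delta<1$. With probability at least $1-2\delta$, every polynomial $q$ of degree less than $n$ satisfies*

$$\sum_{\lambda_i\in\Omega}g(\lambda_i)\Big|\frac{q(\lambda_i)}{(\chi f)'(\lambda_i)}\Big|^2\le\frac{4k^5n}\delta\Big(\frac n{\delta\sigma^2}\Big)^\theta\int_\Omega\frac{g\,|q|^2}{|\chi|^2\,\|\Phi\|_{\mathcal F}^{2\theta}}\,d^2z.\tag{7}$$

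*Proof.* Let $Q$ be a random positive semidefinite Hermitian form on a space of dimension $n$, and suppose $\mathbb EQ\le Q_0$ for a deterministic form $Q_0$. Then $Q\le(n/\delta)Q_0$ with probability at least $1-\delta$. Indeed, $Q$ almost surely vanishes on the null space of $Q_0$. On the quotient, its trace in a $Q_0$-orthonormal basis has mean at most $n$, and Markov's inequality applies. We use this observation twice.

First write $\chi\Phi=\sum_{i<n}C_iz^i$ and take $Q(x)=\|\sum_ix_iC_i\|_{\mathcal F}^2$ and $Q_0=\mathbb EQ$. Evaluating at $x=(1,z,\dots,z^{n-1})$ shows that, with probability at least $1-\delta$,

$$\sigma^2\|\Phi(z)\|_{\mathcal F}^2\le\frac n\delta\,w(z)\qquad\text{for all } z\notin\Lambda(A).\tag{8}$$

Next let $Q(q)$ be the left side of (7). Since $(\chi f)'(\lambda_i)=\chi(\lambda_i)f'(\lambda_i)$, Lemma 3 on $\Omega\setminus\Lambda(A)$ and Lemma 2 give

$$\mathbb EQ(q)\le Q_0(q):=4k^5\int_\Omega g\,|q|^2|\chi|^{-2}w^{-\theta}\,d^2z.$$

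This integral is finite. Near $z_0\in\Lambda(A)$ we have $w\ge e_1\ge c|z-z_0|^{-2}$ with $c>0$, so the integrand is $O(|z-z_0|^{2\theta-2})$. Thus $Q\le(n/\delta)Q_0$ with probability at least $1-\delta$. Substituting (8) yields (7). $\square$

To extract the root we use the Ohsawa–Takegoshi extension theorem in one variable. The version below is the main theorem of Ohsawa [15] for a point in $\mathbb C$, after rescaling $z$, with the optimal constant of Guan and Zhou [11, Theorem 2.2 and Section 3.9]. The idea of using such a theorem to replace a subharmonic weight by holomorphic functions goes back to Demailly [8].

**Proposition 5** [11, 15] *Let $\varphi$ be subharmonic on $\mathbb C$ with $\varphi(0)>-\infty$, and let $a,\eta>0$. There is an entire function $q$ with $q(0)=1$ and*

$$\int_{\mathbb C}\frac{|q|^2e^{-\varphi}}{a^2(1+|z/a|^2)^{1+\eta}}\,d^2z\le\frac\pi\eta\,e^{-\varphi(0)}.\tag{9}$$

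If in addition $e^{\varphi}=O(|z|^{2d})$ at infinity, then $|q|^2|z|^{-2d-2-2\eta}$ is integrable near infinity. Parseval's identity on circles then shows that $q$ is a polynomial with

$$\deg q<d+\eta.\tag{10}$$

We can now prove the main result.

**Theorem 6** *Let $A,D\in\mathbb C^{n\times n}$ be invertible, with $\|D^{-1}\|\le1$ and $0<\varepsilon\|D\|\le1/2$. Let $1\le k\le n$, $0<\delta<1$ and $B=A(I+\varepsilon DG)$. With probability at least $1-2\delta-2e^{-n}$, we have $\|G\|\le1$ and*

$$\psi_{j+\lfloor j/k\rfloor}(B)\le K\,E_j(B)^{1+1/k}\qquad\text{for all } j\ge0,$$

*where*

$$K=\frac{24\,n^{3/2}}{\varepsilon\sqrt\delta}\left(\frac{423\,n^2k^5\big(k+\log(7\kappa(A))\big)}\delta\right)^{\frac{k+1}{2k}}.\tag{11}$$

*Proof.* Until the last step, assume that $A$ has simple eigenvalues. Normalize $\chi(0)=1$.

*Step 1: the event.* The standard bound for real Gaussian matrices gives $\mathbb E\|U\|\le\sqrt2(\sqrt n+\sqrt k)\le3\sqrt n$. Gaussian concentration then gives $\mathbb P(\|U\|>4\sqrt n)\le e^{-n}$; see [7] for both facts. The same holds for $V$, so $\|G\|\le1$ with probability at least $1-2e^{-n}$.

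In that case $\|\varepsilon DG\|\le1/2$. Hence $B$ is invertible and its spectrum lies in

$$\Omega=\{z:\ a<|z|<6\kappa(A)a\},\qquad a=\frac1{3\|A^{-1}\|}.$$

Moreover $\varepsilon\le1/2$, and $f(0)=\det(I+\varepsilon DG)$ with $G$ of rank at most $k$. Therefore

$$\|\widetilde M(0)\|\le\tfrac32,\qquad0<|f(0)|\le(\tfrac32)^k.\tag{12}$$

We work on the event that $\|G\|\le1$, the first claim of Lemma 3 holds, and (7) holds for this $\Omega$ with $g=|z|^{-2}$. This event has the required probability and does not depend on $j$.

*Step 2: a certificate for the matrix problem.* Fix $j$ and put $m=j+\lfloor j/k\rfloor$. Let $P$ minimize $\|P(B)\|_{\mathcal F}$ over $\mathcal P_m(0)$, and denote the minimum by $\mu$. Then $\psi_m(B)\le\mu$, and we may assume $\mu>0$.

Put $W=P(B)/\mu$. The normal equations give $\operatorname{tr}(W^*B^i)=0$ for $1\le i\le m$, and hence $\operatorname{tr}W^*=\mu$. Thus

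$$h(z)=\operatorname{tr}\big(W^*(B-zI)^{-1}B\big)=\operatorname{tr}\big(W^*\widetilde M(z)^{-1}\widetilde M(0)\big)$$

satisfies $h(0)=\mu$ and $h(z)=O(|z|^{-m-1})$ at infinity. It follows that $\chi fh$ is a nonzero polynomial of degree at most $n-m-1$. By (12),

$$|fh|\le\tfrac32\|\Phi\|_{\mathcal F}.\tag{13}$$

*Step 3: taking the root.* The function

$$\varphi=2\theta\log|\chi fh|+2(1-\theta)\log|\chi|\tag{14}$$

is subharmonic on $\mathbb C$. We have $e^\varphi=|\chi|^2|fh|^{2\theta}$, which is $O(|z|^{2d})$ at infinity for $d=n-\theta(m+1)$.

Let $q$ be given by Proposition 5, with $a$ as in Step 1 and

$$\eta=\frac1{k+\log(7\kappa(A))}<\frac1{k+1}.$$

Since $k(m+1)\ge(k+1)j+1$, we have $\theta(m+1)\ge j+\eta$. By (10),

$$\deg q\le n-j-1.\tag{15}$$

On $\Omega$ we have $a^2+|z|^2\le2|z|^2$ and $(1+|z/a|^2)^\eta\le(7\kappa(A))^{2\eta}\le e^2$. As $2\pi e^2<47$, (9) implies

$$\int_\Omega|q|^2e^{-\varphi}\,\frac{d^2z}{|z|^2}\le\frac{47}\eta\,|f(0)\mu|^{-2\theta}.$$

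Set $c_i=q(\lambda_i)/\big(\lambda_i(\chi f)'(\lambda_i)\big)$. Combining the last inequality with (7) and (13) gives

$$\sum_{i=1}^n|c_i|^2\le\frac{188\,k^5n}{\delta\eta}\Big(\frac{9n}{4\delta\sigma^2}\Big)^\theta|f(0)\mu|^{-2\theta}.\tag{16}$$

*Step 4: a certificate for the scalar problem.* Let $p\in\mathcal P_j(0)$ attain $E_j(B)$. By (15), the rational function $pq/(z\chi f)$ is $O(|z|^{-2})$ at infinity. Its residues therefore sum to zero:

$$\frac1{f(0)}+\sum_{i=1}^nc_i\,p(\lambda_i)=0.$$

The Cauchy–Schwarz inequality gives $|f(0)|^{-2}\le nE_j(B)^2\sum_i|c_i|^2$. Insert (16), and note that $|f(0)|^{2-2\theta}\le9/4$ by (12). The result is

$$\mu^{2\theta}\le\frac{423\,n^2k^5}{\delta\eta}\Big(\frac{9n}{4\delta\sigma^2}\Big)^\theta E_j(B)^2.$$

Raising this to the power $1/(2\theta)$ gives the assertion with the constant (11).

*Step 5: multiple eigenvalues.* For general $A$, choose invertible matrices $A_\nu\to A$ with simple eigenvalues, and put $B_\nu=A_\nu(I+\varepsilon DG)$ with the same $D$ and $G$. The constants (11) converge. By Fatou's lemma, with probability at least $1-2\delta-2e^{-n}$ the conclusion holds for infinitely many $\nu$. On this event $B$ is invertible, and it suffices to show that

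$$\limsup_\nu E_j(B_\nu)\le E_j(B),\qquad\psi_m(B)\le\liminf_\nu\psi_m(B_\nu).\tag{17}$$

The first inequality follows by using an optimal polynomial for $\Lambda(B)$ on $\Lambda(B_\nu)$.

For the second, assume $\psi_m(B)>0$. Then $B,\dots,B^m$ are linearly independent, because a linear relation, divided by its lowest term, would give a polynomial in $\mathcal P_m(0)$ that annihilates $B$. Optimal polynomials $p_\nu$ for $B_\nu$ satisfy $\|p_\nu(B_\nu)\|\le1$, so their coefficients are bounded for large $\nu$. Passing to convergent subsequences proves the inequality. $\square$

Three comments are in order. First, for $D=I$ the matrix $A$ enters the constant only through $\log\kappa(A)$. For $k=1$ we have

$$K=O\big(n^{7/2}\varepsilon^{-1}\delta^{-3/2}\log(2\kappa(A))\big).$$

The powers of $n$ and $k$ have not been optimized. Second, the proof does not bound $p(B)$ for the polynomial $p$ that is optimal on the spectrum. It shows that some polynomial of the stated degree is small at $B$, which is all that GMRES needs. Third, the case $E_j(B)=0$ has an algebraic explanation. By results of Hörmander and Melin [12] and of Moro and Dopico [14], a generic perturbation of rank $k$ removes the $k$ largest Jordan blocks at each eigenvalue. The largest remaining block has at most $1/k$ of their total size. Theorem 6 is a quantitative counterpart of this count, valid at every step and without separation assumptions.

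We now turn to iteration counts. For $\tau>0$, let $N_\Lambda(\tau)$, $N_b(\tau)$ and $N_{\rm id}(\tau)$ be the least $j$ for which $E_j(B)$, $r_j(B,b)$ and $\psi_j(B)$, respectively, is at most $\tau$.

**Corollary 7** *In the setting of Theorem 6, let $b$ be uniformly distributed on the unit sphere of $\mathbb C^n$, independently of $G$, and put $c=\sqrt\delta/n$. With probability at least $1-3\delta-2e^{-n}$, for all $\tau>0$,*

$$N_\Lambda(\tau/c)\le N_b(\tau)\le N_{\rm id}(\tau)\le\Big(1+\frac1k\Big)N_\Lambda\big((\tau/K)^{\theta}\big).$$

*In particular, if $\tau\le c^{k+1}K^{-k}$ and $N=N_\Lambda(\tau/c)$, then*

$$N\le N_b(\tau)\le N_{\rm id}(\tau)\le\Big(1+\frac1k\Big)N.\tag{18}$$

*Proof.* Condition on $B$ and choose a unit left eigenvector $y_\lambda$ for each distinct eigenvalue $\lambda$. Since $\mathbb P(|y_\lambda^*b|<c)\le nc^2$, all the numbers $|y_\lambda^*b|$ are at least $c$ with probability at least $1-\delta$. Then every polynomial $p$ satisfies

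$$\|p(B)b\|\ge|y_\lambda^*p(B)b|\ge c\,|p(\lambda)|.$$

Hence $r_j(B,b)\ge cE_j(B)$ for all $j$, which gives the first inequality. The second follows from $r_j\le\psi_j$, and the third from Theorem 6. The restriction on $\tau$ is equivalent to $(\tau/K)^\theta\ge\tau/c$, and (18) follows. $\square$

The exponent in (4) exactly compensates for the delay when the eigenvalues predict linear convergence.

EXAMPLE 1. Suppose that the event of Theorem 6 occurs and that $\Lambda(B)$ lies in a disk $|z-1|\le r<1$. Then $E_j(B)\le r^j$. Taking $j=ks$ gives

$$\psi_m(B)\le Kr^m\qquad\text{for } m=(k+1)s,\quad s=0,1,2,\dots.$$

This is the rate guaranteed for a normal matrix with spectrum in the disk, and it holds whatever the Jordan structure of $B$.

The same method applies to the ideal Arnoldi problem of [10], where invertibility is not needed. Let $T_j(B)$ and $T_j(\Lambda(B))$ denote the minima of $\|p(B)\|$ and of $\max_{\Lambda(B)}|p|$ over monic polynomials of degree $j$.

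**Theorem 8** *Let $\|A\|\le1$, $0<\varepsilon\le1$, $1\le k\le n$, $0<\delta<1$ and $B=A+\varepsilon G$. With probability at least $1-2\delta-2e^{-n}$, for all integers $s\ge1$,*

$$T_{(k+1)s-1}(B)\le\frac{16\,n^{3/2}}{\varepsilon\sqrt\delta}\Big(\frac{400\pi\,n^2k^5}\delta\Big)^{\frac{k+1}{2k}}\,T_{ks-1}(\Lambda(B))^{1+1/k}.$$

*Proof.* If $T_m(B)>0$, then $I,B,\dots,B^m$ are linearly independent. The argument of Step 5 therefore lets us assume that $A$ is invertible with simple eigenvalues. Take $D=A^{-1}$, so that $\widetilde M(z)=B-zI$, and take $\chi$ monic. Lemma 4 places no restriction on the norm of $D$. We use it with $g=1$ and $\Omega=\{|z|<3\}$, which contains $\Lambda(B)$ when $\|G\|\le1$.

Put $m=(k+1)s-1$ and $j=ks-1$. Define $\mu>0$ and $W$ as in Step 2, now minimizing over monic polynomials of degree $m$. Then

$$h(z)=\operatorname{tr}\big(W^*(zI-B)^{-1}\big)=\mu z^{-m-1}+O(|z|^{-m-2}),\qquad|fh|\le\|\Phi\|_{\mathcal F}.$$

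Define $\varphi$ by (14), and let $d=n-\theta(m+1)=n-j-1$. The function $\varphi(1/\zeta)+2d\log|\zeta|$ is obtained by reversing the two polynomials in (14). It is thus subharmonic on $\mathbb C$, its value at zero is $2\theta\log\mu$, and its exponential is $O(|\zeta|^{2d})$ at infinity.

Proposition 5 with $a=\eta=1$ gives a polynomial $\tilde q$ of degree at most $d$ with $\tilde q(0)=1$. Then $q(z)=z^d\tilde q(1/z)$ is monic of degree $d$. The measure $(1+|z|^2)^{-2}d^2z$ is invariant under $z\mapsto1/z$, so

$$\int_\Omega|q|^2e^{-\varphi}\,d^2z\le100\pi\mu^{-2\theta}.$$

For monic $p$ of degree $j$, the residues of $pq/(\chi f)$ at the $\lambda_i$ sum to one. By the Cauchy–Schwarz inequality and (7),

$$1\le n\,T_j(\Lambda(B))^2\cdot\frac{4k^5n}\delta\Big(\frac n{\delta\sigma^2}\Big)^\theta\cdot100\pi\mu^{-2\theta}.$$

Since $T_m(B)\le\mu$, the claim follows. $\square$

## 3 Limits of pole assignment for GMRES

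The perturbation in Theorem 6 is drawn without looking at $A$. One might hope to shorten the delay by choosing it carefully, for instance by solving a multi-input pole assignment problem as discussed in [13, Section 3]. In the worst case this is impossible.

Let $J_L$ be the nilpotent Jordan block of order $L\ge2$. We use copies of the matrix $2I+J_L$ from [13, Example 1], whose condition number is at most $3$. The resolvent argument in the proof is that of [3, Proposition A.1].

**Theorem 9** *Let $A$ be the direct sum of $k+1$ copies of $2I+J_L$, and let $B$ be any invertible matrix with $\operatorname{rank}(B-A)\le k$. Then $B$ is defective, and there is a $j$ with $1\le j\le kL+1$ such that*

$$E_j(B)=0,\qquad\psi_{j+L-2}(B)\ge r_{j+L-2}(B,b)>0$$

*for almost every unit vector $b$. For each such $b$ and all sufficiently small $\tau$,*

$$\frac{N_b(\tau)}{N_\Lambda(\tau)}\ge\frac{(k+1)L}{kL+1}.\tag{19}$$

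*Proof.* The difference $(B-zI)^{-1}-(A-zI)^{-1}$ has rank at most $k$. Hence $\|(B-zI)^{-1}\|$ is at least the $(k+1)$st singular value of $(A-zI)^{-1}$. That singular value is

$$\|((2-z)I+J_L)^{-1}\|\ge|z-2|^{-L}.$$

So the resolvent of $B$ has a pole of order at least $L$ at $2$, and $B$ has a Jordan block of at least that order.

Since $(A-2I)^L=0$, the matrix $(B-2I)^L$ is a telescoping sum of $L$ terms of rank at most $k$. Thus at most $kL$ eigenvalues of $B$ differ from $2$. Let $j\le kL+1$ be the number of distinct eigenvalues. Then $E_j(B)=0$, while the minimal polynomial of $B$ has degree at least $j+L-1$. For almost every $b$, no nonzero polynomial $p$ of smaller degree satisfies $p(B)b=0$.

For small $\tau$ we conclude that $N_b(\tau)\ge j+L-1$ and $N_\Lambda(\tau)\le j$, which gives (19). $\square$

The right side of (19) tends to $1+1/k$ as $L\to\infty$. More explicitly, fix $1\le\beta<1+1/k$ and an integer $c_0\ge0$. For large $L$ we have $\lfloor\beta j\rfloor+c_0\le j+L-2$ whenever $j\le kL+1$. The bound (4) therefore fails for every $B$ in Theorem 9 if its index is replaced by $\lfloor\beta j\rfloor+c_0$, regardless of the constant and of the positive exponent on the right. For these same matrices the estimate (2) is unavailable.

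The dependence of $K$ on $\varepsilon$ cannot be improved either.

EXAMPLE 2. Let $A=2I+J_n$ with $n=(k+1)s+1$, and put $j=ks$, so that $j+\lfloor j/k\rfloor=n-1$. Let $B=A(I+\varepsilon G)$ with $\|G\|\le1$, and let $\varepsilon\to0$. Then $(B-2I)^n=O(\varepsilon)$, so the eigenvalues of $B$ lie within $O(\varepsilon^{1/n})$ of $2$. The polynomial $(1-z/2)^j$ gives $E_j(B)=O(\varepsilon^{j/n})$. On the other hand $\psi_{n-1}(A)>0$, so by (17) $\psi_{n-1}(B)$ stays bounded away from zero.

A bound $\psi_{j+\lfloor j/k\rfloor}(B)\le C\varepsilon^{-\alpha}E_j(B)^\beta$ with $C$ independent of $\varepsilon$ thus requires $\alpha\ge\beta j/n$. If the exponents are to serve for all $n$, then $\alpha\ge\beta k/(k+1)$. The exponents $\alpha=1$ and $\beta=1+1/k$ of Theorem 6 give equality.

## 4 Conclusions

After an arbitrary invertible matrix is multiplied by $I+\varepsilon G$, with $G$ a complex Gaussian product of rank $k$, its eigenvalues describe GMRES with high probability. They bound the residual from above for every right-hand side, and from below for a random one. The price is a polynomial factor in the residual and a factor $1+1/k$ in the number of steps. The latter factor is optimal among all perturbations of rank $k$.

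This establishes, for the perturbed system, a general form of the proposal in [13] that the relevant eigenvalues are those of a small rank perturbation. It requires neither a well-conditioned eigenbasis nor the solution of a pole assignment problem. The constant (11) is too large to serve as a practical stopping criterion, and its best dependence on $n$ remains open. Lemma 3 uses complex Gaussian entries, and we have not treated real perturbations.
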